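# Computing the Local-Nonglobal Minimizer of a Trust-Region Subproblem with a Number of Eigenvalue Problems Independent of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Fortin showed that the local-nonglobal minimizer of a trust-region subproblem can be found by a secant iteration on the second smallest eigenpair of a bordered symmetric matrix. The number of iterations needed for a fixed accuracy is unbounded, even in dimension two. We give an algorithm that uses the same eigenpairs and comes within distance $\epsilon\le 1/2$ of this minimizer, on the unit ball or sphere, after at most $27+8\log_2\log_2(1/\epsilon)$ of them. The bound holds for every instance that has such a minimizer. Like Fortin, we assume that eigenpairs are exact and that the two smallest eigenpairs of the Hessian have been computed beforehand. Nonexistence is detected at the same rate, with $\epsilon$ the distance to the critical radius.

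We also prove two lower bounds for methods that see the problem through these eigenpairs or through solutions of the stationarity equation. The doubly logarithmic rate is optimal up to a constant factor, even with randomization. For the global minimizer, no deterministic method of this kind has a bound independent of the instance, even at accuracy $1/12$.

## Introduction

Consider the trust-region subproblem and its equality constrained version,

$$\min\{x^TAx-2a^Tx:\ \|x\|\le 1\},\tag{1}$$

$$\min\{x^TAx-2a^Tx:\ \|x\|=1\},\tag{2}$$

where $A$ is a real symmetric matrix of order $n\ge2$. Each has at most one local minimizer that is not global [15]. This *local-nonglobal minimizer* is needed as soon as further constraints are present, as in the two trust-region subproblem. If those constraints cut off the global minimizers, it may be the solution.

Fortin [9] computes it from the second smallest eigenvalue, and a corresponding eigenvector, of

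$$D(t)=\begin{pmatrix}t&-a^T\\-a&A\end{pmatrix}.$$

We call the computation of this eigenpair for one $t$ an *evaluation*. His convergence theorem [9, Theorems 3.6 and 3.10] says that a secant iteration either converges to the minimizer or reports that there is none. The theorem excludes the critical radius, at which the minimizer is about to appear. Convergence is eventually superlinear, but the number of evaluations is not estimated.

There are three obstacles to such an estimate. The Lagrange multiplier may be arbitrarily close to the first eigenvalue of $A$. It may be arbitrarily close to the second. It may also be arbitrarily close to a double root of the secular equation. We show that all three can be overcome at a cost that does not depend on the data. For $0<\epsilon\le1/2$, let

$$K(\epsilon):=27+8\log_2\log_2(1/\epsilon).\tag{3}$$

With exact eigenpairs, our results are the following.

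1. Whenever the local-nonglobal minimizer exists, Algorithm 2.1 comes within distance $\epsilon$ of it in at most $K(\epsilon)$ evaluations. If the critical radius is at least $1+\epsilon$, the algorithm reports nonexistence in at most $K(\epsilon)+2$ evaluations. At the critical radius itself, it either reports nonexistence or produces exact local-nonglobal minimizers for radii tending to one at the same rate (Theorem 2.2).

2. In the query model of Section 3.1, even a randomized method needs $\frac12\log_2\log_2(1/\epsilon)-O(1)$ queries in the worst case (Theorem 3.1).

3. In the same model, no fixed number of queries allows a deterministic method to come within distance $1/12$ of the *global* minimizer on all instances (Theorem 3.2).

In this sense the local-nonglobal minimizer is the easier of the two to compute. The reason is inequality (7) below. The second order optimality condition makes the single pole to the left of the multiplier control all the poles to its right.

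Section 1 reviews earlier work. Section 2 derives and analyzes the algorithm, and also settles a convexity conjecture from [9]. Section 3 contains the lower bounds.

### 0.1 Notation

Norms are Euclidean. The eigenvalues of a symmetric matrix $S$ are $\lambda_1(S)\le\lambda_2(S)\le\cdots$. We write $\lambda_i$ for $\lambda_i(A)$, choose corresponding orthonormal eigenvectors $q_i$, and set $\bar a_i=q_i^Ta$. Outside the spectrum of $A$, let

$$x(\lambda):=(A-\lambda I)^{-1}a,\qquad \varphi(\lambda):=\|x(\lambda)\|^2,\qquad p(\lambda):=\lambda+a^Tx(\lambda).$$

Note that $p'=1+\varphi$.

## 1 Literature Review

### 1.1 Global Minimizers

Rendl and Wolkowicz [18] compute a global minimizer from the smallest eigenpair of $D(t)$. Ye [23] combined a binary search over scales with Newton's method. He obtained an iteration count that is doubly logarithmic in $R/\epsilon$, where $R$ depends on the data. Our search phase follows his idea, with the doubling strategy of Bentley and Yao [3]. Bounds on the number of matrix-vector products are given by Hazan and Koren [12] and by Carmon and Duchi [7].

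### 1.2 Local-Nonglobal Minimizer

Martínez [15] proved uniqueness, located the multiplier, and gave an algorithm based on matrix factorizations. Fortin [9, 10] replaced the factorizations by symmetric eigenvalue problems. Bienstock and Michalka [4] used local minimizers in polynomial time algorithms for problems with additional constraints. Wang and Xia [22] showed that the sufficient condition of Martínez is also necessary. Extensions to a general quadratic constraint appear in [2, 21].

Building on [1], Salahi, Taati and Wolkowicz [20] identified the multiplier as a generalized eigenvalue of a pencil of order $2n$. Rontsis, Goulart and Nakatsukasa [19] compute it with the Arnoldi method. These reductions are exact, but they lead to an eigenvalue problem that is not symmetric definite, and they do not bound the work needed to solve it. We know of no earlier bound on the number of symmetric eigenvalue problems, or of linear systems, that depends on $\epsilon$ alone.

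Several of our tools are classical. Treating a nearby pole of a secular equation exactly goes back to Bunch, Nielsen and Sorensen [6]. Safeguarded Hermite interpolation is standard in line searches [11], and Hermite interpolation also underlies subspace methods for eigenvalue optimization [13]. Doubly logarithmic lower bounds for scalar root finding are known in the worst case [5] and on average [17]. We also use the resisting oracle technique [16] and simulation by rotational invariance, as in [8].

## 2 Computing the Local-Nonglobal Minimizer

### 2.1 Background Results

**Theorem 2.1** ([15, 14, 22]). *If $\lambda_1=\lambda_2$ or $\bar a_1=0$, neither (1) nor (2) has a local-nonglobal minimizer. Otherwise, $x^*$ is a local-nonglobal minimizer of (2) if and only if $x^*=x(\lambda^*)$ with*

$$\lambda^*\in(\lambda_1,\lambda_2),\qquad\varphi(\lambda^*)=1,\qquad\varphi'(\lambda^*)<0.$$

*For (1), the condition $\lambda^*<0$ is added. For a radius $\Delta$, the equation becomes $\varphi(\lambda^*)=\Delta^2$.* □

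The necessity of $\varphi'(\lambda^*)<0$ is stated in [22] for the ball. It carries over to the sphere after a shift that makes $A$ negative definite, since the two problems then have the same local-nonglobal minimizers.

If $a$ is a nonzero multiple of $q_1$, the theorem solves the problem: the only candidate is $-a/\|a\|$, with multiplier $\lambda_1+\|a\|$. The following assumption therefore excludes only cases that need no evaluation.

**Assumption 2.1.** $\lambda_1<\lambda_2$, $\bar a_1\ne0$, and $a$ is not a multiple of $q_1$.

We work with problem (2) until Corollary 2.1. Shifting $A$ does not change its minimizers, so we take $\lambda_1=0$. Then

$$p(\lambda)=\lambda-\frac{\bar a_1^2}{\lambda}+h(\lambda),\qquad \varphi(\lambda)=\frac{\bar a_1^2}{\lambda^2}+h'(\lambda),\qquad h(\lambda):=\sum_{i\ge2}\frac{\bar a_i^2}{\lambda_i-\lambda}.\tag{4}$$

The function $\varphi$ is strictly convex on $(0,\lambda_2)$ and tends to infinity at $0$. Define the *critical radius*

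$$\Delta_0:=\inf\{\|x(\lambda)\|:\ 0<\lambda<\lambda_2\}.\tag{5}$$

By Theorem 2.1, $x^*$ exists if and only if $\Delta_0<1$. In that case $\varphi$ is strictly decreasing on $(0,\lambda^*]$.

**Lemma 2.1** ([9, Lemma 3.12 and (3.59)–(3.61)]). *The function $p$ maps $(0,\lambda_2)$ increasingly onto an interval $\mathcal T$ that is unbounded below. If $t=p(\mu)$ with $\mu\in(0,\lambda_2)$, then $\lambda_2(D(t))=\mu$, and its eigenspace is spanned by $(1,x(\mu))$. If $t\notin\mathcal T$, then $\lambda_2(D(t))=\lambda_2$.* □

An evaluation at $t\in\mathcal T$ thus gives $\mu$ and $x(\mu)$. By (4), it also gives $h(\mu)$ and $h'(\mu)$. We set $N(t):=\|x(\mu)\|$ for $t\in\mathcal T$, and $N(t):=\infty$ otherwise.

### 2.2 Bounds Independent of the Data

In Sections 2.2 to 2.4, the lemmas assume that $x^*$ exists. Multiplying $A$ and $a$ by a positive constant multiplies every $t$ and $\lambda$ below by that constant, and leaves the vectors unchanged. For the analysis only, we may therefore assume

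$$\lambda^*=1.\tag{6}$$

Put $t^*:=p(1)$, $\delta_i:=\lambda_i-1$ for $i\ge2$, and $\delta:=\min\{1,\delta_2\}$. The conditions $\varphi'(1)<0$ and $\varphi(1)=1$ give

$$\sum_{i\ge2}\frac{\bar a_i^2}{\delta_i^3}<\bar a_1^2\le1.\tag{7}$$

Since $h'$ is increasing, we also have

$$0\le\varphi(\lambda)-1\le\lambda^{-2}-1\quad\text{and}\quad p'(\lambda)\ge2\qquad\text{for }0<\lambda\le1.\tag{8}$$

Moreover, $t^*=1-\bar a_1^2+h(1)>0$.

**Lemma 2.2.** *If $\mu=1-e$ with $0<e\le1/4$, then $\|x(\mu)-x^*\|^2\le e$.*

*Proof.* Using $(\delta_i+e)^2\ge4\delta_ie$ and (7),

$$\|x(\mu)-x^*\|^2=\frac{\bar a_1^2e^2}{\mu^2}+\sum_{i\ge2}\frac{\bar a_i^2e^2}{\delta_i^2(\delta_i+e)^2}\le\frac{4e}{9}+\frac e4\le e.\qquad\square$$

The algorithm generates *nodes* $\mu_0<\mu_1<\cdots$, obtained from evaluations at $t_m=p(\mu_m)$. We write $e_m:=1-\mu_m$. New nodes are produced in two ways.

### 2.3 Interpolation Steps

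Let $\mu_m$ be the last node. Let $H$ be the polynomial of degree at most three that agrees with $h$, in value and derivative, at $\mu_{m-1}$ and $\mu_m$. If $m=0$, let $H$ be the tangent to $h$ at $\mu_0$. Define

$$\hat p(\lambda):=\lambda-\bar a_1^2/\lambda+H(\lambda).$$

An *interpolation step* finds the smallest solution $\hat\lambda\in(\mu_m,\lambda_2)$ of $\hat p'(\lambda)=2$. This is a polynomial equation of degree at most four. The next node is obtained by evaluating at $t_{m+1}:=\hat p(\hat\lambda)$.

**Lemma 2.3.** *If $\mu_m<1$, then $\hat\lambda$ exists and $\mu_m<\mu_{m+1}<1$. If in addition $m\ge1$, then*

$$e_{m+1}\le\frac{e_{m-1}}2\qquad\text{and}\qquad\frac{2e_{m+1}}\delta\le\Big(\frac{2e_{m-1}}\delta\Big)^{3/2}.\tag{9}$$

*Proof.* For each interpolation node $\mu_j$, let $\rho_{ij}(\lambda):=(\lambda-\mu_j)/(\lambda_i-\mu_j)$. The function $(1-\prod_j\rho_{ij}^2)/(\lambda_i-\lambda)$ is a polynomial, and it is the Hermite interpolant of $1/(\lambda_i-\lambda)$. Hence

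$$R(\lambda):=p(\lambda)-\hat p(\lambda)=\sum_{i\ge2}\frac{\bar a_i^2}{\lambda_i-\lambda}\prod_j\rho_{ij}(\lambda)^2.\tag{10}$$

In particular, $R$ and $R'$ are positive on $(\mu_m,\lambda_2)$.

We have $\hat p'(\mu_m)=p'(\mu_m)>2$ and $\hat p'(1)=2-R'(1)<2$. So $\hat\lambda$ exists and is less than $1$. Since $\hat p$ increases on $[\mu_m,\hat\lambda]$, we get $t_m<t_{m+1}<p(\hat\lambda)$, that is, $\mu_m<\mu_{m+1}<\hat\lambda$. Put $\hat e:=1-\hat\lambda$. From $p(\hat\lambda)-p(\mu_{m+1})=R(\hat\lambda)$ and (8),

$$e_{m+1}\le\hat e+R(\hat\lambda)/2.\tag{11}$$

Now let $m\ge1$ and $E:=e_{m-1}<1$. Write $r_i:=\rho_{i,m-1}(\hat\lambda)$ and $s_i:=\rho_{im}(\hat\lambda)$, so that

$$0<s_i\le r_i=\frac{E-\hat e}{\delta_i+E}<1.$$

By (10) and (7),

$$R(\hat\lambda)\le\sum_{i\ge2}\frac{\bar a_i^2}{\delta_i^3}\,E^2\,\frac{(\delta_iE)^2}{(\delta_i+E)^4}\le\frac{E^2}{16}.\tag{12}$$

To bound $\hat e$, we compare the two sides of the identity $\varphi(\hat\lambda)-1=R'(\hat\lambda)$ one pole at a time. Differentiating (10), with $(\lambda_i-\lambda)\rho_{ij}'=1-\rho_{ij}$, gives

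$$R'(\hat\lambda)=\sum_{i\ge2}\frac{\bar a_i^2}{(\delta_i+\hat e)^2}P_i,\qquad P_i:=r_i^2s_i^2+2(1-r_i)r_is_i^2+2(1-s_i)r_i^2s_i.$$

The derivative of $P_i$ with respect to $s_i$ is $2r_i^2(1-s_i)+4(1-r_i)r_is_i\ge0$. Therefore $P_i\le r_i^3(4-3r_i)$.

For the other side, we use $\varphi'(1)<0$ and then discard the contribution of the first pole, which is nonnegative by convexity:

$$\varphi(\hat\lambda)-1\ \ge\ \varphi(\hat\lambda)-\varphi(1)+\varphi'(1)\hat e\ \ge\ \sum_{i\ge2}\frac{\bar a_i^2}{(\delta_i+\hat e)^2}\cdot\frac{\hat e^2(3\delta_i+2\hat e)}{\delta_i^3}.$$

Some $\bar a_i$ with $i\ge2$ is nonzero. Hence, for at least one $i\ge2$,

$$3\hat e^2/\delta_i^2\le r_i^3(4-3r_i).\tag{13}$$

Since $r(4-3r)\le4/3$ and $r_i\le(E-\hat e)/\delta_i$, inequality (13) gives $\hat e\le\frac23(E-\hat e)$, that is, $\hat e\le2E/5$. It also gives $3\hat e^2\le4E^3/\delta_i\le4E^3/\delta$. With (11) and (12),

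$$e_{m+1}\le\Big(\frac25+\frac1{32}\Big)E\le\frac E2,\qquad e_{m+1}\le\Big(\frac2{\sqrt3}+\frac1{32}\Big)\frac{E^{3/2}}{\sqrt\delta}\le\frac{\sqrt2\,E^{3/2}}{\sqrt\delta}.$$

These are the inequalities (9). □

The size of $\varphi'(1)$ does not appear in (9), so a nearly double root does no harm. However, the second inequality helps only once the error is smaller than $\delta$. The next device reaches that scale quickly.

### 2.4 Probes

A *probe at level $j$* tries to bring the last node into $[(1-2^{-j})\lambda_2,\lambda^*)$. If $\mu_m\ge(1-2^{-j})\lambda_2$ already, the probe *succeeds* with no evaluation. Otherwise, put $\omega:=2^{-j-1}\lambda_2$ and evaluate at

$$t':=t_m+2(\lambda_2-\omega-\mu_m)\qquad\text{and}\qquad t'':=t'+\omega.$$

If $\max\{1,N(t'')\}<N(t')<\infty$, the probe succeeds and $t'$ supplies the next node. If not, it *fails* and no node is added.

**Lemma 2.4.** *Suppose $0<e_m\le2^{-l}$, where $l\ge1$ and $1\le j\le2l-1$. If the probe at level $j$ succeeds, the last node $\mu$ afterwards satisfies $0<1-\mu\le2^{-j}$. If it fails, then $\delta>2^{-j-2}$.*

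*Proof.* Since $\lambda_2>1$, for a success it is enough to show that $(1-2^{-j})\lambda_2\le\mu<1$. This is clear if no evaluation is made.

Otherwise $t'=p(\mu)$ with $\mu>\mu_m$. From $N(t'')<N(t')$ and convexity, $\varphi$ is decreasing on $(0,\mu]$. As $\varphi(\mu)>1$, it follows that $\mu<1$. Integrating $p'=2+(\varphi-1)$ and using (8),

$$2(\lambda_2-\omega-\mu)=\int_{\mu_m}^{\mu}(\varphi-1)\le\int_{\mu_m}^1(\lambda^{-2}-1)\,d\lambda=\frac{e_m^2}{\mu_m}\le2e_m^2.$$

Hence $\lambda_2-\mu\le\omega+2^{-2l}\le2\omega=2^{-j}\lambda_2$.

If $t''\le t^*$, then $1\le N(t'')<N(t')<\infty$ and the probe succeeds. A failure therefore implies $t''>t^*\ge t_m+2(1-\mu_m)$. This rearranges to $\delta_2>\omega/2>2^{-j-2}$. □

### 2.5 The Algorithm

Let $\nu$ be the number of evaluations made so far. For $\nu\ge27$, define $\epsilon_\nu\in(0,1/2]$ by $K(\epsilon_\nu)=\nu$.

**Algorithm 2.1.**

1. INITIALIZATION
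   - 1.1. Compute $\lambda_1$, $\lambda_2$ and $q_1$, and shift $A$ so that $\lambda_1=0$.
   - 1.2. Evaluate at $t_0=0$ to obtain $\mu_0$. Take four interpolation steps.
   - 1.3. Let $l=2$ and $u=\infty$.
2. SEARCH: While $u>l+1$, do
   - 2.1. Let $j=2l-1$ if $u=\infty$, and $j=(l+u)/2$ otherwise.
   - 2.2. Probe at level $j$. On success set $l=j$, and on failure set $u=j$.
3. ITERATION: Repeat interpolation steps.

STOPPING RULE: After the first evaluation, and after each step or probe, halt and report nonexistence in any of these cases.

- (a) The point $\hat\lambda$ does not exist.
- (b) A new node violates $1<N(t_m)<N(t_{m-1})$, where $N(t_{-1}):=\infty$.
- (c) We have $\nu\ge27$, and the last node has $N(t_m)>1+\epsilon_\nu$.

Apart from the evaluations, each step or probe needs only $O(n)$ arithmetic operations and at most one quartic equation.

### 2.6 Convergence Results

**Lemma 2.5.** *Suppose $x^*$ exists, normalize as in (6), and ignore the stopping rule. Then the nodes increase and stay below $1$. For every real $L\ge2$, a node with $e_m\le2^{-L}$ is produced within $19+8\log_2L$ evaluations.*

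*Proof.* Since $t^*>0$, we have $0<\mu_0<1$. By Lemma 2.3, the initialization uses five evaluations and ends with $e_4\le1/4$.

If the first $r$ probes succeed, then $l=2^r+1$. If the next one fails, then $u-l=2^r$, and $r$ further probes end the search. Every probe has an integer level $j\le2l-1$. By Lemma 2.4, the search therefore maintains $0<e_m\le2^{-l}$ and $\delta>2^{-u-2}$.

Let $r_0:=\lceil\log_2L\rceil$. If the first $r_0$ probes succeed, then $l>L$, and $5+2r_0$ evaluations suffice.

Otherwise the search ends after at most $2r_0-1$ probes, with $u=l+1$. At that point $\zeta:=2e_m/\delta<16$. By (9), ten interpolation steps bring $\zeta$ below $1/2$. Another $2\lceil\log_{3/2}L\rceil$ steps bring $\zeta$, and hence the error, below $2^{-L}$. The total number of evaluations is at most

$$5+2(2r_0-1)+10+2\lceil\log_{3/2}L\rceil\le19+8\log_2L.\qquad\square$$

**Theorem 2.2.** *Apply Algorithm 2.1, with exact eigenpairs, to problem (2) under Assumption 2.1. Let $0<\epsilon\le1/2$.*

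1. *If a local-nonglobal minimizer $x^*$ exists, that is, if $\Delta_0<1$, the algorithm never reports nonexistence. Within $K(\epsilon)$ evaluations it produces a node such that this node and all later ones satisfy*
$$\|x(\mu_m)-x^*\|\le\epsilon,\qquad0<\lambda^*-\mu_m\le\epsilon^2(\lambda^*-\lambda_1).$$
2. *If $\Delta_0\ge1+\epsilon$, it reports nonexistence within $K(\epsilon)+2$ evaluations.*
3. *If $\Delta_0=1$, then either it correctly reports nonexistence, or every $x(\mu_m)$ is the local-nonglobal minimizer on the sphere of radius $N(t_m)$. In the latter case, $1<N(t_m)\le1+\epsilon$ after every step or probe that ends with $\nu\ge K(\epsilon)$.*

*Proof.* 1. Apply Lemma 2.5 with $L=2\log_2(1/\epsilon)$, for which $19+8\log_2L=K(\epsilon)$. This gives $e_m\le\epsilon^2$, and Lemma 2.2 gives the bound on $x(\mu_m)$. Tests (a) and (b) are never met, by Lemmas 2.3 and 2.4 and the monotonicity of $\varphi$ on $(0,\lambda^*]$. Test (c) is never met, by the bound just proved with $\epsilon=\epsilon_\nu$.

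2. Every node has $N(t_m)\ge\Delta_0$. Once $\nu>K(\epsilon)$, we have $\epsilon_\nu<\epsilon$, so test (c) is met. A step or probe increases $\nu$ by at most two. The count cannot stall, because a fixed node $\mu_m<\lambda_2$ allows only finitely many probes without an evaluation.

3. Suppose the algorithm does not halt. Only finitely many probes fail, so by the last remark there are infinitely many nodes. Test (b) gives $1<\varphi(\mu_{m+1})<\varphi(\mu_m)$ for every $m$. By convexity $\varphi'(\mu_m)<0$, and Theorem 2.1 applies with radius $N(t_m)$. The bound on this radius follows from test (c). □

**Corollary 2.1.** *Theorem 2.2 holds for problem (1), with balls in place of spheres, after two changes. The algorithm also halts when a node, shifted back to the original matrix, is nonnegative. The infimum (5) is taken only over multipliers that are negative before the shift, with $\inf\varnothing=\infty$.*

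*Proof.* By Theorem 2.1, the new $\Delta_0$ is less than $1$ exactly when (1) has a local-nonglobal minimizer. All nodes then lie to the left of its negative multiplier, so the new test is never met. In general, a node that passes the new test is a negative multiplier and satisfies $N(t_m)\ge\Delta_0$. The rest of the proof is unchanged. □

### 2.7 Comparison with the Secant Method

Algorithm 3.2.2 of [9] applies the secant method to $N(t)^2-1$, starting from $t_1=\lambda_1-\|a\|$ and $t_0=t_1-0.1$. It admits no bound independent of the data.

**Lemma 2.6.** *Let $A=\operatorname{diag}(0,d)$ and $a=(1,d/2)^T$. Then $x^*$ exists for large $d$. For each fixed $k$, the $k$-th secant iterate satisfies $N(t_k)\to\infty$ as $d\to\infty$.*

*Proof.* Existence follows from $\varphi(2)\to1/2$. Substituting $\lambda=1/(dv)$ gives $p/d\to1/4-v$ and $\varphi/d^2\to v^2$. The convergence is locally uniform for $v>0$, together with derivatives.

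The two starting values, divided by $d$, tend to $-1/2$. By induction, $t_k/d\to1/4-v_k$, where $v_0=v_1=3/4$ and $v_{k+1}=v_kv_{k-1}/(v_k+v_{k-1})>0$. Hence $N(t_k)/d\to v_k$. □

The conclusion of [9] conjectures that $\|x\|$, and not only its square, is strictly convex in each of the two parameters used there. These are $t=p(\lambda)$ and $\gamma=1-T_1(\lambda)$, where

$$T_k:=\sum_i\frac{\bar a_i^2}{\lambda_i(B)(\lambda_i-\lambda)^k}$$

and $B$ is a positive definite shift of $A$. The conjecture follows quickly from an inequality already proved in [9].

**Lemma 2.7.** *Under Assumption 2.1, on the range $\lambda\in(\lambda_1,\lambda_2)$, the norm $\|x(\lambda)\|$ is a strictly convex function of $t$ and of $\gamma$.*

*Proof.* Let $S_k:=\sum_i\bar a_i^2(\lambda_i-\lambda)^{-k}$ and $f:=\sqrt{S_2}$. The Cauchy–Schwarz inequality gives $S_3^2\le S_2S_4$. Hence $f'=S_3/f$ and $f''=3S_4/f-S_3^2/f^3\ge2S_4/f$.

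The second derivative of $f$ with respect to a parameter $\pi(\lambda)$ has the sign of $f''-f'\pi''/\pi'$. It is therefore positive if $S_4>S_3\pi''/(2\pi')$. For $\pi=t$ this condition reads $S_4(1+S_2)>S_3^2$, which holds. For $\pi=\gamma$ it reads $S_4T_2>S_3T_3$, which is the negativity of expression (3.26) proved in [9, Lemma 3.5]. □

## 3 Lower Bounds

### 3.1 The Query Model

A *method* is given $a$, the vectors $q_1,q_2$, and the whole spectrum of $A$. It then makes adaptive queries of two kinds:

- it chooses $t$ and receives the two smallest eigenpairs of $D(t)$;
- it chooses a real $\sigma$ outside the spectrum and receives $x(\sigma)$.

All other computation is free. The output $\tilde x$ may be any vector. Algorithm 2.1, interrupted after a given number of evaluations, is such a method.

In this section, $0=\lambda_1<\lambda_2<\cdots<\lambda_n$ and all $\bar a_i$ are positive. Then $p$ maps each of $(-\infty,0)$ and $(0,\lambda_2)$ increasingly onto $\mathbb R$. By interlacing, the two solutions of $p(\sigma)=t$ in these intervals are the two smallest eigenvalues of $D(t)$, with eigenvectors $(1,x(\sigma))$. Every answer thus consists of one or two *points* $\sigma$ and their vectors $x(\sigma)$. We call $(\sigma,p(\sigma),p'(\sigma))$ the *scalar data* of a point.

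Fix $a,q_1,q_2$ and the spectrum. An instance is then described by the weights $\bar a_i^2$ for $i\ge3$, whose sum is fixed, and by an orthogonal matrix $Q=[q_1,\dots,q_n]$ with $Q\bar a=a$.

**Lemma 3.1.**

1. *Suppose new positive weights, with the same sum, reproduce the scalar data of all answers given so far. Then some instance with these weights reproduces the answers themselves.*
2. *Suppose that, given the weights, $Q$ is uniformly distributed among the admissible matrices. Then a randomized procedure that receives only scalar data can simulate the answers, with the correct joint distribution of weights and answers.*

*Proof.* For distinct points $\sigma,\sigma'$, we have

$$a^Tx(\sigma)=p(\sigma)-\sigma,\qquad\|x(\sigma)\|^2=p'(\sigma)-1,\qquad x(\sigma)^Tx(\sigma')=\frac{p(\sigma)-p(\sigma')}{\sigma-\sigma'}-1.$$

Also $q_i^Tx(\sigma)=\bar a_i/(\lambda_i-\sigma)$ for $i=1,2$. So the scalar data determine the Gram matrix of $q_1,q_2,a$ and the returned vectors. Families with equal Gram matrices differ by an orthogonal map, which proves item 1.

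For item 2, let $V$ be the span of $q_1,q_2,a$ and the earlier vectors. Given the weights and the earlier answers, the law of $Q$ is invariant under orthogonal maps that fix $V$ pointwise. The Gram matrix determines the projection of a new vector on $V$ and the length of its remaining component. The direction of that component is uniform in $V^\perp$, so it can be sampled. □

### 3.2 Local-Nonglobal Minimizer

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For every $k\ge1$ and every randomized method making at most $k$ queries, some instance of (2) of order $4k+5$ has a local-nonglobal minimizer $x^*$ for which*

$$\Pr\big(\|\tilde x-x^*\|\ge\exp(-C4^k)\big)\ge4/5.$$

*Proof.* Below, $C_1,C_2,\dots$ are absolute constants.

*The random instance.* Let $M:=4k+3$, $\lambda_2=3$, $\bar a_1=1$ and $\bar a_2=1/2$. Let the other $M$ eigenvalues be equally spaced from $4$ to $6$. Draw their weights $w=(\bar a_i^2)_{i\ge3}$ uniformly from the ball of radius $1/(8M)$ in the hyperplane $\sum w_i=1/4$, centered at equal weights. Draw $Q$ uniformly.

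On $\mathcal J:=[1/2,3/2]$ we have $0<h'(\lambda)\le\frac12(3-\lambda)^{-2}$. Hence $\varphi(1)>1>\varphi(6/5)$, so $x^*$ exists and $\lambda^*\in(1,6/5)$. Moreover, $1\le p'\le6$ and $|\varphi'|\le C_1$ on $\mathcal J$.

Call $w$ *deep* if its distance to the boundary of the ball is at least $1/(80M^2)$. This has probability at least $9/10$.

Append a final query at the point $\tilde\sigma\in\mathcal J$ for which $-1/\tilde\sigma$ is closest to $q_1^T\tilde x$. Since $q_1^Tx^*=-1/\lambda^*$,

$$\|\tilde x-x^*\|\ge|\tilde\sigma-\lambda^*|/2.\tag{14}$$

By Lemma 3.1, and after fixing the random choices, it is enough to treat a deterministic procedure that receives only scalar data.

*The conditional distribution.* Reveal the points one at a time. For a query $t$, reveal the second eigenvalue before the first. Let $\sigma_j$ be the points already revealed, of which there are at most $2k$, and put

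$$\Omega(\lambda):=\prod_j\frac{\lambda-\sigma_j}{6+|\sigma_j|},\qquad\Pi(\lambda):=\prod_{i\ge3}(\lambda_i-\lambda).$$

Then $|\Omega|\le1$ and $|\Omega'|\le k$ on $[0,6]$. For a polynomial $\ell$ of degree at most one, expand

$$\frac{\Omega(\lambda)^2\ell(\lambda)}{\Pi(\lambda)}=\sum_{i\ge3}\frac{z_i}{\lambda_i-\lambda}.\tag{15}$$

The numerator has degree at most $M-2$, so $\sum z_i=0$. Moving $w$ in the direction $z$ preserves all scalar data revealed so far.

We claim that, given these data, $w$ is uniform on the affine section of the ball that is consistent with them. Assume this holds, and reveal the next point in two stages: first $(\sigma,p(\sigma))$, then $p'(\sigma)$.

If $\sigma$ was chosen by the procedure, both stages condition on affine functions of $w$, and uniformity is preserved. Suppose instead that $\sigma$ solves $p(\sigma)=t$. If it is an old point, it is so for every consistent $w$, and nothing is learned. Otherwise the level sets of $w\mapsto\sigma$ are affine, and its derivative in a direction $z$ is

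$$-\frac1{p'(\sigma)}\sum_{i\ge3}\frac{z_i}{\lambda_i-\sigma}.$$

This derivative is nonzero for the direction (15) with $\ell=1$. Along a level set it varies only through the factor $p'(\sigma)$. By the coarea formula, the conditional density after the first stage is proportional to $p'(\sigma)$. The second stage fixes this affine function of $w$ and restores uniformity. This proves the claim.

In particular, if $\sigma\in\mathcal J$, the density after the first stage varies by a factor of at most $6$.

*One query.* Condition on the first stage, and suppose $\sigma\in\mathcal J$ and $|\Omega(\sigma)|\ge\alpha>0$. Take $\ell(\lambda)=\lambda-\sigma$ in (15). By equal spacing, for $i\ge3$,

$$\prod_{j\ge3,\ j\ne i}|\lambda_j-\lambda_i|\ge\frac{(M-1)!}{(M-1)^{M-1}}\ge \exp(-M).$$

Hence $\|z\|\le C_2^M$. Along $z$, the affine function $w\mapsto\varphi(\sigma)$ has derivative $\Omega(\sigma)^2/\Pi(\sigma)\ge\alpha^26^{-M}$.

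Every chord through a deep point has length at least $1/(40M^2)$. Conditioning further on the line through $w$ parallel to $z$, we obtain, for any $\eta>0$,

$$\Pr\big(w\text{ deep},\ \sigma\in\mathcal J,\ |\Omega(\sigma)|\ge\alpha,\ |\varphi(\sigma)-1|\le\eta\big)\le C_3^M\eta/\alpha^2.\tag{16}$$

*Induction.* Let $\theta:=C_4^{-M}$, with $C_4$ large. Put $\alpha_0:=1$ and $\alpha_{\nu+1}:=\theta\alpha_\nu^3/54$. Let $G_\nu$ be the event that $w$ is deep and $|\Omega(\lambda^*)|\ge\alpha_\nu$ after $\nu$ queries. Let $\sigma$ be the first point revealed by query $\nu+1$.

If $G_\nu$ holds and $|\sigma-\lambda^*|\le\theta\alpha_\nu^2$, then

$$\sigma\in\mathcal J,\qquad|\Omega(\sigma)|\ge\alpha_\nu/2,\qquad|\varphi(\sigma)-1|\le C_1\theta\alpha_\nu^2.$$

By (16), this has probability at most $4C_1C_3^M\theta\le1/(10(k+1))$.

If instead $|\sigma-\lambda^*|>\theta\alpha_\nu^2$, the new factor of $|\Omega(\lambda^*)|$ is at least $\theta\alpha_\nu^2/9$. A first eigenvalue of $D(t)$ is negative, so its factor is at least $1/6$. In this case $G_\nu$ implies $G_{\nu+1}$.

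Summing the exceptional probabilities over the $k+1$ queries, we find that, with probability at least $4/5$,

$$|\tilde\sigma-\lambda^*|>\theta\alpha_k^2\ge(\theta/54)^{3^k}.$$

Since $M3^k=O(4^k)$, the theorem follows from (14) by averaging over the instances. □

**Corollary 3.1.** *In the model of Section 3.1, the number of queries needed to come within distance $\epsilon$ of the local-nonglobal minimizer, on all instances of (2) that have one, is $\Theta(\log\log(1/\epsilon))$ as $\epsilon\to0$. This holds both for deterministic methods and for randomized methods with success probability at least $1/2$.* □

### 3.3 Global Minimizers

When $\bar a_1\ne0$, the global minimizer of (2) is unique. It equals $x(-s^*)$, where $s^*>0$ solves $\varphi(-s^*)=1$. No inequality like (7) is available for it, and Theorem 2.2 has no counterpart.

**Theorem 3.2.** *For every $k$ there is an $n$ with the following property. Every deterministic method making at most $k$ queries misses the global minimizer by more than $1/12$ on some instance of (2) of order $n$ that satisfies Assumption 2.1.*

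*Proof.* Fix $k$ and let $W$ be a large integer. Constants in $O(\cdot)$ may depend on $k$, but not on $W$ or the queries. Let $M:=(2\cdot4^k+3)W$, $\lambda_2=1$ and $\bar a_1=\bar a_2=1$. The other eigenvalues are $d_i:=2^i$ for $1\le i\le M$, with weights $u_id_i^2$. Define the reference vectors $u^J$ by

$$u_i^J:=M^{-2}+\begin{cases}1&\text{if }i\in\{J,J+1\},\\0&\text{otherwise.}\end{cases}$$

After $\nu$ queries we maintain an integer interval $I_\nu\subset[W+1,M-W]$ of length $2\cdot4^{k-\nu}W$, and an instance consistent with all answers, such that:

- $u=u^J+O(2^{-W})$ entrywise, for some $J\in I_\nu$;
- for each revealed point $\sigma$, the number $\log_2|\sigma|$ is at distance at least $W$ from $I_\nu$;
- $h(0)$ and the sum of the weights have their initial values.

For large $W$, the first condition makes the weights positive and gives $h'(0)\le4$. Initially we take any such interval $I_0$ and $u=u^J$ with $J\in I_0$.

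*Auxiliary factors.* Regard $\infty$ as an additional point, lying above the interval. To each point $\sigma$ assign its own pole $d\in\{d_i\}$, within a factor $O(1)$ of the number in $[2,2^M]$ nearest to $|\sigma|$. Assign to $\sigma$ the factor

$$\frac{s+\sigma}{s+d}\qquad\text{or}\qquad\frac{1+s/\sigma}{1+s/d},$$

according to whether $\log_2|\sigma|$ lies below or above $I_\nu$.

Each factor equals $1+O(2^{-W})$ when $\log_2|s|$ is within distance $1$ of $I_\nu$. Its residue at $-d$ is $O(d)$. At every other $-d_i$ it is $O(1)$, because $|d-d_i|\ge\max\{d,d_i\}/2$. Let $F(s)$ be the product of the factors. It vanishes at $-\sigma$ for every revealed point, and it decays at least like $1/s$ at infinity. Let $\tilde F$ be a second such product, with poles different from those of $F$. This is possible because there are at most $2k+1$ points.

*Moving the two large weights.* Let $J'\in I_\nu$, and put

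$$g_J(s):=\frac{s^2}{d_J+s}+\frac{s^2}{d_{J+1}+s},\qquad g:=(g_{J'}-g_J)F\tilde F.$$

The difference $g_{J'}-g_J$ is bounded at infinity. At each pole $-d$ of $F\tilde F$, it is $O(2^{-W}d)$. Taking residues gives

$$g(s)=\sum_i\frac{v_id_i^2}{d_i+s},\qquad v=u^{J'}-u^J+O(2^{-W}).$$

Replacing $u$ by $u+v$ adds $g(s)$ to $h(-s)$. Since $g$ decays at least like $s^{-2}$, the sum of the weights is preserved. Since $g(0)=0$, so is $h(0)$. The double zeros of $g$ preserve all scalar data. By Lemma 3.1, we may thus replace $J$ by any $J'\in I_\nu$ without contradicting an earlier answer.

*Answering a query.* Consider a query $t$. Its second eigenvalue lies in $(0,1)$. Its first eigenvalue $-s$ satisfies

$$h(0)-t=s-\frac1s+\int_{-s}^0h'.$$

As $0\le h'\le4$ on $(-\infty,0]$, either $s<2$ or $3s/4\le h(0)-t\le5s$.

So, for either kind of query, there is a number $\xi$ independent of $J$ such that every new point has $|\sigma|<2$ or $\big|\log_2|\sigma|-\xi\big|\le3$. Let $I_{\nu+1}$ be the end quarter of $I_\nu$ farther from $\xi$. Its distance from $\xi$ is at least $2W$. Move $J$ into $I_{\nu+1}$, and then answer truthfully. The three conditions are preserved.

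*The final instance.* For $\tau\in[1/2,1]$, as $W\to\infty$,

$$\varphi(-\tau d_J)\to\frac1{(1+\tau)^2}+\frac4{(2+\tau)^2}.$$

The limit exceeds $1$ at $\tau=1/2$ and is less than $1$ at $\tau=1$. Thus $s^*=\tau^*d_J$ with $\tau^*\in(1/2,1)$.

Form $F$ from all the revealed points. Define a vector $y\perp q_1,q_2$, with coordinates $y_i$ along the remaining eigenvectors, by

$$\frac{d_J\,s\,F(s)}{(s+d_J)(s+d_{J+1})}=\sum_i\frac{y_i\sqrt{u_i}\,d_i}{d_i+s}=y^Tx(-s).$$

Then $y$ is orthogonal to every returned vector. The decay at infinity shows that $y\perp a$. Taking residues gives $y_J\to-1$ and $y_{J+1}\to1$. At most $2k+1$ other coordinates are nonzero, and they are $O(M2^{-W})$. Therefore, for large $W$,

$$\frac{y^Tx(-s^*)}{\|y\|}=\frac{\tau^*}{\sqrt2\,(1+\tau^*)(2+\tau^*)}+o(1)\ge\frac{\sqrt2}{15}+o(1)>\frac1{12}.$$

Reflect the instance in the hyperplane $y^\perp$. The input and all answers stay the same, while the global minimizer moves by more than $1/6$. The output of the method is therefore more than $1/12$ away from one of the two minimizers. □

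## Conclusion

With exact eigenpairs of $D(t)$, the worst-case number of evaluations needed for the local-nonglobal minimizer is $\Theta(\log\log(1/\epsilon))$, with absolute constants. The upper bound needs no hypothesis on the dimension, the size of the eigenvalue gaps, or the distance to degeneracy. The same information gives deterministic methods no bound of this kind for the global minimizer.

Three questions remain. The leading constant lies between $1/2$ and $8$ in units of $\log_2\log_2(1/\epsilon)$, and we have not determined it. At the critical radius exactly, Theorem 2.2 does not guarantee a decision in finitely many steps. Finally, we have counted eigenvalue problems and not the work inside them, which does depend on the data. The effect of inexact eigenpairs, raised in [9], is not analyzed here, and we report no numerical experiments.
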